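# Feasibility Implies Solvability in Complementarity Problems with Analytic $P_*$-Maps on $R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard existence theorem for nonlinear $P_*$-complementarity problems requires a strictly feasible point. We prove that a feasible point is enough when the map $f$ is real analytic and has the $P_*$-property on all of $R^n$. More generally, for such a map and every diagonal maximal monotone operator $\beta$, the range of $f+\beta$ is exactly $f(\operatorname{dom}\beta)+\operatorname{ran}\beta$. If the $P_*$-map is polynomial, or merely has an algebraic graph, then approximate feasibility already implies solvability. In that case we also prove a duality theorem, by which the failure of feasibility or of strict feasibility can always be certified by two function values. Examples show that analyticity cannot be replaced by $C^\infty$ smoothness, and that the $P_*$-property on the orthant or on bounded sets does not suffice.

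**Key Words.** Complementarity problems, feasibility, strict feasibility, $P_*$-maps, analytic maps, theorems of the alternative.

## 1. Introduction

Inequalities between vectors are understood componentwise, $e$ is a vector of ones, $\|\cdot\|$ is the Euclidean norm, and $[t]_+=\max\{0,t\}$. Given a continuous map $f:R^n\to R^n$, the complementarity problem asks for a vector $x$ with

$$\text{(CP)}\qquad x\ge 0,\qquad f(x)\ge 0,\qquad x^Tf(x)=0.$$

The problem is feasible if some $x\ge0$ has $f(x)\ge0$, and strictly feasible if some $x>0$ has $f(x)>0$.

One of the oldest questions in the subject is when feasibility implies solvability. For affine maps, Cottle (Ref. 1) proved that it does if the matrix is positive semidefinite. Cottle, Pang, and Venkateswaran (Ref. 2) extended this to a class containing the sufficient matrices, which coincide with the $P_*$-matrices (Refs. 3–4). Moré (Ref. 5) studied the question for nonlinear maps. Megiddo (Ref. 6) then found a quadratic map, monotone on the nonnegative orthant, whose CP is feasible and unsolvable.

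The nonlinear theory has therefore relied on strict feasibility, which implies solvability for pseudomonotone maps (Ref. 7) and for $P_*$-maps (Ref. 8). Zhao and Li (Ref. 9) showed that a CP with a continuous $P_*$-map is strictly feasible exactly when its solution set is nonempty and bounded. They also sought criteria for strict feasibility, and obtained sufficient conditions by excluding certain unbounded sequences, called $\mu$-exceptional sequences. This leaves two questions. What happens when a nonlinear $P_*$-problem is feasible but not strictly feasible, as when an equation is written as two inequalities? And is there a finite certificate for the failure of strict feasibility, as there is for linear inequalities?

We answer the first question for analytic maps and the second for polynomial maps. In each statement below, $f$ is a $P_*$-map on all of $R^n$.

(i) If $f$ is real analytic, then every feasible CP is solvable. More generally,
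$$\operatorname{ran}(f+\beta)=f(\operatorname{dom}\beta)+\operatorname{ran}\beta \tag{1}$$
whenever $\beta(x)=\beta_1(x_1)\times\cdots\times\beta_n(x_n)$ and each $\beta_i$ is maximal monotone on $R$. No constraint qualification or growth condition is needed.

(ii) If $f$ is polynomial, then the CP is solvable as soon as its inequalities can be satisfied up to an arbitrarily small error. Moreover, the margin of strict feasibility equals the optimal value of a dual problem over pairs of points. This gives necessary and sufficient conditions for solvability and for strict feasibility.

The closest earlier results concern monotone maps. Brézis and Haraux (Ref. 10) described ranges of sums of monotone operators up to closure and interior. For skew-symmetric linear $f$, the exact formula (1) corresponds to the existence theorem of Minty and Rockafellar for monotone networks and monotropic programs (Refs. 11–12). In convex programming, analyticity or polynomiality is known to replace regularity assumptions; see Rockafellar (Ref. 13), Belousov and Klatte (Ref. 14), and the recent structure theorem of Slot, Steurer, and Wiedmer (Ref. 15). Existence theorems for general polynomial CPs typically impose conditions on the leading terms that also make the solution set compact (Refs. 16–17).

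The convex results exploit directions along which a function is affine. Such directions are not available for $P_*$-maps: an unbounded solution set may contain no line segment, and a map may be constant on one line and injective elsewhere (Example 3.1). We use instead certain curves in the graph of $f$, called circuits. They are nonlinear counterparts of the elementary vectors of a subspace (Ref. 18), and they permit an induction in the spirit of facial reduction (Ref. 19). Analyticity enters only through the fact that a real analytic curve has no endpoint.

Section 2 contains the definitions and an alternative theorem for continuous $P_*$-maps. Section 3 constructs the circuits and proves (i). Section 4 proves (ii) and shows that solutions can be doubly exponentially large, even for cubic maps. Section 5 contains final remarks.

## 2. Definitions and General Alternative Theorem

**Definition 2.1.** See Refs. 8–9. A map $f:R^n\to R^n$ is a $P_*$-map with constant $\kappa\ge0$ if, for all $x,x'\in R^n$, the vector with components $(x_i-x_i')[f_i(x)-f_i(x')]$ belongs to
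$$C=\Big\{p\in R^n:\ \sum_i p_i+\kappa\sum_i[p_i]_+\ge0\Big\}.$$

The set $C$ is a closed cone with the following two properties:
$$p\in C,\ p\le0\ \Longrightarrow\ p=0, \tag{2}$$
$$p\in C,\ p\le Me,\ M\ge0\ \Longrightarrow\ p\ge-(1+\kappa)nMe. \tag{3}$$

Except in the examples, $f$ is from now on a continuous $P_*$-map. We work with its graph
$$\Gamma=\{(x,f(x)):x\in R^n\}\subset R^{2n}.$$
The indices $i$ and $n+i$ form a pair, and $j^*$ denotes the partner of $j\in\{1,\dots,2n\}$. For an index set $W$, let $W^*=\{j^*:j\in W\}$. We call $W$ *unpaired* if $W\cap W^*=\emptyset$. For $h\in R^{2n}$, put
$$\pi(h)=(h_1h_{n+1},\dots,h_nh_{2n}),\qquad \operatorname{supp}h=\{j:h_j\ne0\}.$$
Thus, $\pi(h)=0$ if and only if $\operatorname{supp}h$ is unpaired. The $P_*$-property says that $\pi(z-z')\in C$ for all $z,z'\in\Gamma$, and it is preserved by translations of $\Gamma$. We say that $h$ *conforms* to $w$ if $h_jw_j>0$ for every $j\in\operatorname{supp}h$.

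**Definition 2.2.** A *descending curve* is a set $\{(a(s),b(s)):s\in R\}\subset R^2$, where $a$ is nondecreasing, $b$ is nonincreasing, and $a(s)-b(s)=s$. A *separable set* is a set
$$G=\{z\in R^{2n}:(z_i,z_{n+i})\in G_i,\ i=1,\dots,n\}$$
whose factors $G_i$ are descending curves. The product of the $2n$ coordinate projections of $G$ is denoted by $\operatorname{box}(G)$.

The functions $a$ and $b$ are automatically continuous, and $G$ is closed. By the classical parametrization of Minty, the descending curves are exactly the sets $\{(a,b):-b\in\beta(a)\}$ with $\beta$ maximal monotone on $R$. This class is invariant under translations, under $(a,b)\mapsto(b,a)$, and under $(a,b)\mapsto(-a,-b)$.

If every $G_i$ is the boundary of the nonnegative quadrant, then $\Gamma\cap G$ represents the solutions of the CP and $\Gamma\cap\operatorname{box}(G)$ represents its feasible points.

**Definition 2.3.** A vector $w\ne0$ with unpaired support $W$ is a *normal* at $u\in\Gamma$ if, for every $z\in\Gamma$,
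$$w_j(z_{j^*}-u_{j^*})\ge0\ \text{ for all }j\in W\quad\Longrightarrow\quad z_{j^*}=u_{j^*}\ \text{ for all }j\in W.$$

This property depends only on the signs of the components of $w$ and on the coordinates of $u$ in $W^*$.

The first lemma is a standard regularization fact. The second shows how normals arise.

**Lemma 2.1.** Let $\varphi_1,\dots,\varphi_n:R\to R$ be continuous functions whose difference quotients are at least $\eta>0$. Then, there is an $x$ with $f_i(x)+\varphi_i(x_i)=0$ for all $i$.

**Proof.** Put $F_i(x)=f_i(x)+\varphi_i(x_i)$, and let $\Delta$ denote the difference between the values at two points. We have
$$\Delta x_i\Delta f_i\le|\Delta x_i||\Delta F_i|-\eta(\Delta x_i)^2.$$
The $P_*$-property gives $\eta\|\Delta x\|^2\le(1+\kappa)\|\Delta x\|\|\Delta F\|$. Hence, $F$ is injective and has closed range. The range is open by invariance of domain, so it is $R^n$. □

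**Lemma 2.2.** Let $u,z^k\in\Gamma$. Suppose that $\|z^k\|\to\infty$, that $\pi(z^k-u)$ is bounded above, and that $(z^k-u)/\|z^k-u\|\to w$. Then, $w$ is a normal at $u$, and $z^k_{j^*}\to u_{j^*}$ for every $j\in\operatorname{supp}w$.

**Proof.** By (3), $\pi(z^k-u)$ is bounded. If $j\in W=\operatorname{supp}w$, then $|z_j^k-u_j|\to\infty$, so $z^k_{j^*}\to u_{j^*}$. In particular, $W$ is unpaired.

Let $z\in\Gamma$ and write $z^k-z=(z^k-u)+(u-z)$. On expanding the products, we see that $\pi(z^k-z)/\|z^k-u\|$ converges. Its limit has the component $w_j(u_{j^*}-z_{j^*})$ at the pair containing $j\in W$, and the component zero at every pair disjoint from $W$. The limit lies in $C$, so (2) shows that $w$ is a normal. □

These lemmas yield the alternative on which the rest of the paper is based.

**Theorem 2.1.** Let $f$ be a continuous $P_*$-map, let $G$ be a separable set, and let $u\in\Gamma\cap\operatorname{box}(G)$. Then, at least one of the following holds:

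(a) $\Gamma\cap G\ne\emptyset$.

(b) There are a normal $w$ at $u$ and a number $L$ such that, for each $j\in\operatorname{supp}w$, the factor of $G$ in the coordinates $j,j^*$ contains the half-line
$$z_{j^*}=u_{j^*},\qquad w_jz_j\ge L. \tag{4}$$

**Proof.** After a translation, $u=0$. Each factor of $G$ then contains points of the form $(a_1,0)$ and $(0,b_1)$. Let $(a,b)$ be another point of that factor. If $a,b>0$, then $a\le a_1$ and $b\le b_1$, because the curve descends. If $a,b<0$, then $a\ge a_1$ and $b\ge b_1$. In all cases, $ab\le|a_1b_1|$. Thus, there is an $M\ge0$ with $\pi(g)\le Me$ for all $g\in G$.

For $0<\eta<1$, apply the transformation $(a,b)\mapsto(a-\eta b,\ b-\eta a)$ to each factor. When the parameter increases by $\Delta s$, the first new coordinate increases, and the second decreases, by amounts in $[\eta\Delta s,\Delta s]$. The transformed factor is therefore the graph of a function $-\varphi_i$, with $\varphi_i$ as in Lemma 2.1. That lemma gives $z^\eta\in\Gamma$ and $g^\eta\in G$ with
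$$z^\eta_j=g^\eta_j-\eta g^\eta_{j^*},\qquad j=1,\dots,2n.$$
Note that $\|z^\eta-g^\eta\|=\eta\|g^\eta\|$. Also,
$$(a-\eta b)(b-\eta a)=(1+\eta^2)ab-\eta(a^2+b^2),$$
so $\pi(z^\eta)\le2Me$.

If $g^\eta$ is bounded along some sequence $\eta\to0$, then a cluster point lies in $\Gamma\cap G$. Otherwise, we may choose a sequence $\eta\to0$ along which $\|g^\eta\|\to\infty$ and $g^\eta/\|g^\eta\|\to w$. Then, $\|z^\eta\|\to\infty$ and $z^\eta/\|z^\eta\|\to w$. By Lemma 2.2, $w$ is a normal, and $z^\eta_{j^*}\to0$ for $j\in\operatorname{supp}w$.

Fix such a $j$, and use the coordinates $(a,b)=\operatorname{sign}(w_j)(z_j,z_{j^*})$ on the corresponding factor. The points $(a^\eta,b^\eta)$ representing $g^\eta$ satisfy
$$a^\eta\to+\infty,\qquad b^\eta-\eta a^\eta\to0.$$
The factor contains a point $(a_1,0)$, so $b\le0$ wherever $a>a_1$. Hence, $b^\eta-\eta a^\eta\le b^\eta\le0$ eventually, and $b^\eta\to0$. Since $b$ is nonincreasing along the curve, $b=0$ wherever $a>a_1$. This gives (4). □

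In particular, $\Gamma$ meets $G$ if $\operatorname{box}(G)=R^{2n}$ and no factor contains a half-line parallel to an axis. We apply this twice. For a compact interval $I$, let $d_I(t)$ be $t$ minus the point of $I$ nearest to $t$. Then,
$$(t-c)\,d_I(t)\ge d_I(t)^2,\qquad\text{for all }c\in I. \tag{5}$$

**Lemma 2.3.** Let $z,z'\in\Gamma$ satisfy $\pi(z'-z)=0$, and let $c$ lie strictly between $z_m$ and $z'_m$ for some index $m$. Then, there is a $\zeta\in\Gamma$ such that $\zeta_m=c$ and each $\zeta_j$ lies in the closed interval with endpoints $z_j,z'_j$.

**Proof.** Assume that $z=0$, and let $W=\operatorname{supp}z'$. Put $I_m=\{c\}$. For the other $j\in W$, let $I_j$ be the interval with endpoints $0,z_j'$. By Theorem 2.1, there is a $\zeta\in\Gamma$ with
$$\zeta_{j^*}=-d_{I_j}(\zeta_j)\quad(j\in W),\qquad \zeta_{j^*}=-\zeta_j\quad(j\notin W\cup W^*).$$
By (5), both $\pi(\zeta-z)$ and $\pi(\zeta-z')$ are nonpositive outside the pair of $m$. At that pair, their components are
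$$-(\zeta_m-z_m)(\zeta_m-c)\qquad\text{and}\qquad-(\zeta_m-z'_m)(\zeta_m-c).$$
If $\zeta_m\ne c$, one of these is negative, contrary to (2). Thus, $\zeta_m=c$ and $\zeta_{m^*}=0$.

Now, (2) gives $\pi(\zeta)=0$. By (5), $\zeta_j\in I_j$ for all $j\in W$, and all other coordinates of $\zeta$ vanish. □

**Lemma 2.4.** If $w$ is a normal at $u$, then there is a $z\in\Gamma$, $z\ne u$, such that $z-u$ conforms to $w$.

**Proof.** Assume that $u=0$ and that $w_j=\pm1$ on $W=\operatorname{supp}w$. Let $I_j$ be the interval with endpoints $0,w_j$. For $0<\eta\le1$, Theorem 2.1 gives a point $z=z^\eta\in\Gamma$ with
$$z_{j^*}=\eta w_j-d_{I_j}(z_j)\quad(j\in W),\qquad z_{j^*}=-z_j\quad(j\notin W\cup W^*). \tag{6}$$
For $j\in W$ and $d=d_{I_j}(z_j)$, we have $|z_j|\le1+|d|$. Hence, by (5),
$$z_jz_{j^*}\le1+|d|-d^2\le2.$$
The other components of $\pi(z)$ have the form $-z_j^2$. By (3), all these products are bounded below as well, so the points $z^\eta$ are bounded.

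Since $w$ is a normal, $w_jz^\eta_{j^*}\le0$ for some $j\in W$. For this index, (6) gives $w_jd_{I_j}(z_j^\eta)>0$, and so $w_jz^\eta_j>1$. A cluster point $z$ of $z^\eta$, as $\eta\to0$, is therefore a nonzero point of $\Gamma$ satisfying (6) with $\eta=0$. Then, $\pi(z)\le0$, and hence $\pi(z)=0$. By (5), $z_j\in I_j$ for $j\in W$, and all other coordinates vanish. □

## 3. Feasibility and Solvability for Analytic $P_*$-Maps

We now exclude unsolvability in case (b) of Theorem 2.1. The hypothesis we need is slightly weaker than analyticity of $f$.

**Definition 3.1.** A set is *real analytic* if, near each of its points, it is the common zero set of finitely many real analytic functions. A continuous map has an *analytic graph* if $\Gamma$ is a real analytic set. It has an *algebraic graph* if $\Gamma$ is the set of all common real zeros of finitely many polynomials.

Real analytic maps have analytic graphs. Polynomial maps, and rational maps whose denominators have no real zeros, have algebraic graphs. Every algebraic graph is analytic.

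**Lemma 3.1.** See Sullivan (Ref. 20). Near each of its points, a real analytic set is homeomorphic to the cone over a polyhedron of even Euler characteristic, with the given point as vertex. In particular, a real analytic set cannot be homeomorphic to a nondegenerate interval that contains one of its endpoints.

Fix $u\in\Gamma$. For an unpaired set $W$ and a point $z\in\Gamma$, put
$$S(W)=\{\zeta\in\Gamma:\zeta_j=u_j\text{ for all }j\in W^*\},$$
$$F_W(z)=\{\zeta\in\Gamma:\operatorname{supp}(\zeta-z)\subseteq W\}.$$
If $z\in S(W)$, then $F_W(z)\subseteq S(W)$. If $W'\subseteq W$, then $S(W)\subseteq S(W')$.

**Definition 3.2.** An unpaired set $W$ is *dependent* at $u$ if $F_W(z)\ne\{z\}$ for some $z\in S(W)$. A *circuit* at $u$ is a dependent set that is minimal under inclusion.

The next lemma is the main step. It shows that a circuit produces a complete curve through every point of $S(W)$, together with normals in two opposite directions.

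**Lemma 3.2.** Let $f$ have an analytic graph, and let $W$ be a circuit at $u$. Then, there is a vector $\sigma\in\{-1,0,1\}^{2n}$ with support $W$ such that:

(a) both $\sigma$ and $-\sigma$ are normals at $u$;

(b) for every $z\in S(W)$, the set $F_W(z)$ is a curve $\{\gamma(t):t\in R\}$ for which $\sigma_j\gamma_j$ is an increasing homeomorphism of $R$ for each $j\in W$.

**Proof.** Let $z\in S(W)$. The difference of two distinct points of $F_W(z)$ has a dependent support contained in $W$. By minimality,
$$\text{distinct points of }F_W(z)\text{ differ in every coordinate }j\in W. \tag{7}$$

Suppose that $F=F_W(z)$ has more than one point, which is true for at least one $z\in S(W)$. Fix $m\in W$. By (7) and Lemma 2.3, the $m$th coordinate maps $F$ bijectively onto a nondegenerate interval $J$. Let $\gamma:J\to F$ be its inverse.

Let $j\in W$. For $t_1<t<t_2$ in $J$, Lemma 2.3 places $\gamma_j(t)$ between $\gamma_j(t_1)$ and $\gamma_j(t_2)$. Together with (7), this shows that $\gamma_j$ is strictly monotone. Its image is an interval, by Lemma 2.3 applied with the index $j$, so it is continuous. Thus, $\gamma$ is a homeomorphism. Define $\sigma_j=1$ if $\gamma_j$ increases, $\sigma_j=-1$ if it decreases, and $\sigma_j=0$ outside $W$.

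The set $F$ is the intersection of $\Gamma$ with an affine subspace, so it is real analytic. By Lemma 3.1, $J$ is open. Moreover, $\gamma$ is unbounded at each end of $J$. Otherwise, it would converge there by monotonicity, its limit would lie in the closed set $F$, and $J$ would contain an endpoint.

Let $t_k$ increase to $\sup J$. Since $\pi(\gamma(t_k)-z)=0$, Lemma 2.2, applied to a subsequence, gives a normal $w$ at $z$ that conforms to $\sigma$. By Lemma 2.4, there is a $z'\in\Gamma$, $z'\ne z$, with $z'-z$ conforming to $w$. This point belongs to $F$, so (7) forces $\operatorname{supp}w=W$. Consequently, $\sigma$ is a normal at $z$, and $\sigma_j\gamma_j(t)\to+\infty$ as $t\to\sup J$ for every $j\in W$.

At the other end, the same argument shows that $-\sigma$ is a normal at $z$ and that $\sigma_j\gamma_j(t)\to-\infty$. In particular, $J=R$. Since $z$ and $u$ agree on $W^*$, we have proved (a), and also (b) for this $z$.

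Now, let $\tilde z$ be any point of $S(W)$. The vector $\sigma$ is a normal at $\tilde z$ as well. By Lemma 2.4 and (7), $F_W(\tilde z)$ contains a point whose difference from $\tilde z$ has the sign vector $\sigma$. The preceding argument therefore applies to $F_W(\tilde z)$, and it yields the sign vector $\sigma$ or $-\sigma$. Reversing the parameter if necessary, we obtain (b). □

We call $\sigma$ and $-\sigma$ the *orientations* of the circuit. The next proof follows the usual elimination argument for elementary vectors (Ref. 18), with curves in place of lines.

**Lemma 3.3.** Let $f$ have an analytic graph. Let $u,z\in\Gamma$ be distinct, with $\pi(z-u)=0$. Then, some circuit at $u$ has an orientation that conforms to $z-u$.

**Proof.** Among the points $z'\in\Gamma\setminus\{u\}$ for which $z'-u$ conforms to $z-u$, choose one for which $W_1=\operatorname{supp}(z'-u)$ is minimal. The set $W_1$ is dependent at $u$, so it contains a circuit $W$. Note that $z'\in S(W)$.

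Suppose that $W\ne W_1$. By Lemma 3.2(b), each coordinate $j\in W$ takes all real values on the curve $F_W(z')$. We can therefore move along this curve from $z'$ until, for the first time, some coordinate $j\in W$ equals $u_j$. Call the resulting point $z''$. Then, $z''-u$ conforms to $z'-u$, has smaller support, and is nonzero on $W_1\setminus W$. This contradicts the choice of $z'$.

Hence, $W=W_1$ and $z'\in F_W(u)$. The sign vector of $z'-u$ is then an orientation of $W$. □

We can now prove the main result.

**Theorem 3.1.** Let $f:R^n\to R^n$ be a continuous $P_*$-map with an analytic graph, and let $G$ be a separable set. If $\Gamma$ meets $\operatorname{box}(G)$, then $\Gamma$ meets $G$.

**Proof.** Fix $u\in\Gamma$. Call a separable set $G$ *bad* if $u\in\operatorname{box}(G)$ and $\Gamma\cap G=\emptyset$. We must show that no bad set exists.

For a separable set with $u\in\operatorname{box}(G)$, let $T(G)$ be the set of indices $j$ for which $z_j$ is constant on $G$. For such a $j$, the corresponding factor is the whole line $z_j=u_j$. For an index set $T$, write
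$$\Gamma_T=\{z\in\Gamma:z_j=u_j\text{ for all }j\in T\}.$$
Suppose that bad sets exist. Choose one, $G$, for which $T=T(G)$ has the largest cardinality and, subject to this, $\Gamma_T$ is minimal under inclusion. This is possible because there are finitely many index sets.

Theorem 2.1 gives a normal $w$ at $u$ for which the factors of $G$ contain the half-lines (4). By Lemmas 2.4 and 3.3, there is a circuit $W$ at $u$ with an orientation $\sigma$ conforming to $w$. The coordinates in $W$ are unbounded on $G$, so $W\cap T=\emptyset$.

*Case 1.* $W^*\not\subseteq T$. For each $j\in W$, replace the factor of $G$ in the coordinates $j,j^*$ by the line $z_{j^*}=u_{j^*}$. The resulting separable set $G'$ satisfies $u\in\operatorname{box}(G')$, and $T(G')=T\cup W^*$ is larger than $T$. Thus, $G'$ is not bad, and there is a point $z\in\Gamma\cap G'$.

This point lies in $S(W)$. Move along $F_W(z)$ in the direction $\sigma$. By Lemma 3.2(b), the coordinates outside $W$ stay fixed, while $\sigma_j\gamma_j(t)\to+\infty$ for all $j\in W$. For large $t$, the point $\gamma(t)$ satisfies (4) for every $j\in W$. It then belongs to $\Gamma\cap G$, although $G$ is bad.

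*Case 2.* $W^*\subseteq T$. Choose $m\in W$. The factor of $G$ in the coordinates $m,m^*$ is the line $z_{m^*}=u_{m^*}$. Replace it by the line $z_m=u_m$. The resulting separable set $G'$ satisfies $u\in\operatorname{box}(G')$, and
$$T'=T(G')=(T\setminus\{m^*\})\cup\{m\}$$
has the same cardinality as $T$.

Let $z\in\Gamma_{T'}$. Then, $z_{j^*}=u_{j^*}$ for all $j\in W\setminus\{m\}$. The hypothesis in Definition 2.3 therefore holds for at least one of the two normals $\sigma,-\sigma$, and it follows that $z_{m^*}=u_{m^*}$. Hence,
$$\Gamma_{T'}\subseteq\Gamma_T,\qquad \Gamma\cap G'\subseteq\Gamma\cap G=\emptyset.$$
So $G'$ is bad. But the first inclusion is strict, because $F_W(u)\subseteq\Gamma_T$ and the $m$th coordinate varies on $F_W(u)$. This contradicts the minimality of $\Gamma_T$. □

**Corollary 3.1.** Let $f:R^n\to R^n$ be a continuous $P_*$-map with an analytic graph, for instance a real analytic $P_*$-map. Then:

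(a) The CP is solvable if and only if it is feasible.

(b) Formula (1) holds for all maximal monotone operators $\beta_1,\dots,\beta_n$ on $R$.

(c) Let $K$ be a product of nonempty closed intervals $K_i$. The variational inequality for $f$ on $K$ is solvable if and only if there is an $x\in K$ with $f_i(x)\ge0$ whenever $K_i$ is unbounded above and $f_i(x)\le0$ whenever $K_i$ is unbounded below.

(d) Let $c\ge0$. The system $x\ge0$, $f(x)\ge0$, $x_if_i(x)=c_i$ $(i=1,\dots,n)$ is solvable if and only if some feasible $x$ has $x_if_i(x)>0$ whenever $c_i>0$.

**Proof.** For (b), the inclusion of the left side in the right side is immediate. Conversely, let $q\in f(\operatorname{dom}\beta)+\operatorname{ran}\beta$, and put
$$G_i=\{(a,b):q_i-b\in\beta_i(a)\}.$$
Then, $\Gamma$ meets $\operatorname{box}(G)$. By Theorem 3.1 it meets $G$, which means that $q\in\operatorname{ran}(f+\beta)$.

Statement (c) follows by taking $\beta_i$ to be the normal cone operator of $K_i$, and (a) is a special case of (c). For (d), apply Theorem 3.1 to $G_i=\{(a,b)\ge0:ab=c_i\}$. □

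The first example shows that circuits can be curved and can depend on the base point, however small the constant $\kappa>0$ is.

**Example 3.1.** Let $n=2$ and $0<\delta<1$. Write $t=x_1-x_2$, $s=x_1+x_2$, and $p_i=\Delta x_i\Delta f_i$. Both maps below are $P_*$-maps with $1+\kappa=(1+\delta)/(1-\delta)$.

(a) Let $f=(h,-h)$, where $h=t+t^3-\delta s$. For any two points, $\Delta h=(\alpha-\delta)\Delta x_1-(\alpha+\delta)\Delta x_2$ with some $\alpha\ge1$. The $P_*$-property follows from
$$(\alpha-\delta)p_1+(\alpha+\delta)p_2=(\Delta h)^2\ge0.$$
The CP is not strictly feasible. Its solution set is the cubic arc $\delta s=t+t^3$, $t\ge0$, which contains no line segment.

(b) Let $f=(t+r,-t+r)$, where $r=\delta t^2\tanh(s)/(1+t^2)$. Here, $\Delta r=\alpha\Delta s+\theta\Delta t$ with $\alpha\ge0$ and $|\theta|\le\delta$. Also,
$$p_1+p_2=(\Delta t)^2+\Delta s\Delta r,\qquad p_1-p_2=\Delta t(\Delta s+\Delta r).$$
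Hence, $p_1+p_2+\delta(|p_1|+|p_2|)\ge(1-\delta^2)(\Delta t)^2\ge0$, which is the $P_*$-property. This analytic map is constant on the line $t=0$ and injective on its complement.

The second example shows that three natural weakenings of the hypotheses make Corollary 3.1(a) false.

**Example 3.2.**

(a) *Smoothness does not suffice.* Let $\psi$ be an even convex $C^\infty$ function that is constant near zero and has $\psi'(r)=1$ for $r\ge1$. Let $f$ be the gradient of
$$\psi(\|x-(0,1)\|)-x_1+x_2.$$
This map is $C^\infty$ and monotone on $R^2$, and the point $(1,1)$ is feasible. The inequality $f_1(x)\ge0$ forces $x_2=1$, and then $x_2f_2(x)=1$. So there is no solution.

(b) *The $P_*$-property on the orthant does not suffice.* This is the phenomenon found by Megiddo (Ref. 6). The map
$$f(x)=\big(2x_2(x_1-1)+1,\ -(x_1-1)^2\big)$$
is monotone for $x\ge0$. The feasible points are the points $x\ge0$ with $x_1=1$, and they have $x_1f_1(x)=1$.

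(c) *The $P_*$-property on bounded sets does not suffice.* Let $f(x)=(x_1,\ x_1^2x_2-1)$. For two points $x,x'$, put $m=(x_1^2+x_1'^2)/2$ and $\bar x_2=(x_2+x_2')/2$. Then, $p_1=(\Delta x_1)^2$, and
$$p_2=m(\Delta x_2)^2+\bar x_2(x_1+x_1')\Delta x_1\Delta x_2\ge-\bar x_2^2\,p_1,$$
because $(x_1+x_1')^2\le4m$. Thus, the $P_*$-inequality holds on each bounded set, with a constant depending on the set. The point $(2,1)$ is strictly feasible, but $x_1f_1(x)=0$ implies $f_2(x)=-1$.

## 4. Equivalent Conditions of Feasibility and Strict Feasibility for Algebraic $P_*$-Maps

For an affine map, each principal submatrix is either singular or permits a principal pivot. We first show that $P_*$-maps with algebraic graphs obey the same dichotomy. The proof uses a parity count, in the spirit of the theorem that injective real polynomial maps are surjective (Ref. 21).

Call an unpaired set $T$ of $n$ indices a *transversal*. Let $\rho_T:\Gamma\to R^n$ be the projection $z\mapsto z_T$.

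**Lemma 4.1.** Let $f$ be a continuous $P_*$-map with an algebraic graph, and let $T$ be a transversal. Then, either $\rho_T(\Gamma)$ is nowhere dense, or $\rho_T$ is a homeomorphism onto $R^n$.

**Proof.** Suppose that a fiber of $\rho_T$ contains distinct points $u,z$. Then, $\operatorname{supp}(z-u)\subseteq T^*$ is dependent at $u$, so it contains a circuit $W$. The fiber contains the unbounded curve $F_W(u)$. Thus,
$$\text{every bounded fiber of }\rho_T\text{ has at most one point.} \tag{8}$$

Let $X\subseteq\mathbb C^{2n}$ be the Zariski closure of $\Gamma$. It is invariant under complex conjugation, and its real points are exactly the points of $\Gamma$. Its complex dimension is $\dim\Gamma=n$ (Ref. 22, Section 2.8).

There are a nonzero polynomial $D$ and an integer $N\ge0$ such that the projection $X\to\mathbb C^n$, $z\mapsto z_T$, has exactly $N$ points in each fiber over $\{D\ne0\}$. Indeed, a dominant map between irreducible complex varieties of equal dimension has finite fibers of constant size over a nonempty Zariski open set (Ref. 23, Proposition 7.16). The nondominant components of $X$, and the intersections of distinct components, project into a proper algebraic subset, which we discard.

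Let $c\in R^n$ with $D(c)\ne0$. The nonreal points over $c$ occur in conjugate pairs, so the number of points in $\rho_T^{-1}(c)$ has the parity of $N$. By (8), this number is zero or one. If $N$ is even, then $\rho_T(\Gamma)\subseteq\{D=0\}$ is nowhere dense.

Assume that $N$ is odd, so that $\rho_T(\Gamma)$ is dense. We show that $\rho_T$ is proper. Suppose that $z^k\in\Gamma$, that $\|z^k\|\to\infty$, and that $z^k_T$ is bounded. Passing to a subsequence, choose signs $\sigma_j=\pm1$ with $\sigma_jz^k_{j^*}\ge0$ for all $j\in T$ and all $k$. By density, there is a $\zeta\in\Gamma$ with $\sigma_j(\zeta_j-z_j^k)\ge1$ for all these $j$ and $k$. Then, for some constant $M\ge 0$,
$$(z^k_j-\zeta_j)(z^k_{j^*}-\zeta_{j^*})\le M-|z^k_{j^*}|,\qquad j\in T.$$
By (3), the left sides are bounded below, so $z^k$ is bounded after all.

Therefore, $\rho_T$ is proper. Its range is closed and dense, and it is injective by (8). A proper continuous bijection onto $R^n$ is a homeomorphism. □

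We call $T$ a *basis* if $\rho_T$ is a homeomorphism onto $R^n$.

**Theorem 4.1.** Let $f:R^n\to R^n$ be a continuous $P_*$-map with an algebraic graph. Suppose that, for every $\epsilon>0$, there is an $x$ with $x\ge-\epsilon e$ and $f(x)\ge-\epsilon e$. Then, the CP has a solution $x$ with $(x,f(x))=\rho_T^{-1}(0)$ for some basis $T$.

**Proof.** By Lemma 4.1, we can choose vectors $c^k\in R^{2n}$ with $c^k<0$ and $c^k\to0$ such that $c^k_T\notin\rho_T(\Gamma)$ for every transversal $T$ that is not a basis. By hypothesis, $\Gamma$ meets each orthant $\{z\ge c^k\}$. Theorem 3.1 then gives $z^k\in\Gamma$ with
$$z^k\ge c^k,\qquad\pi(z^k-c^k)=0.$$
For each $k$, there is a transversal $T$ with $z^k_T=c^k_T$, and it must be a basis. Along a subsequence, $T$ is fixed. Hence, $z^k=\rho_T^{-1}(c^k_T)$ converges to $z=\rho_T^{-1}(0)$, which satisfies $z\ge0$ and $\pi(z)=0$. □

In particular, for such a map, the set of vectors $q$ for which the CP with $f+q$ is solvable is closed.

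We turn to certificates. Define the *margin* of the CP by
$$\mu(f)=\sup\{\mu\in R:\ x\ge\mu e\text{ and }f(x)\ge\mu e\text{ for some }x\}\in(-\infty,+\infty].$$
The CP is strictly feasible exactly when $\mu(f)>0$. The following concept takes the place of the $\mu$-exceptional sequence of Ref. 9.

**Definition 4.1.** Two distinct points $x,x'\in R^n$ form an *exceptional pair* for $f$ if
$$x'\ge x,\qquad f(x')\ge f(x),\qquad (x'-x)^T[f(x')-f(x)]=0.$$
The *level* of the pair is
$$\nu(x,x')=\max\big(\{f_i(x):x_i'>x_i\}\cup\{x_i:f_i(x')>f_i(x)\}\big).$$

For the corresponding points $z,z'\in\Gamma$, the conditions say that $z'-z\ge0$ and $\pi(z'-z)=0$. The level is $\max\{z_{j^*}:z'_j>z_j\}$.

**Lemma 4.2.** See Ref. 9, Theorem 4.2. For a continuous $P_*$-map, strict feasibility of the CP is equivalent to the solution set being nonempty and bounded.

**Theorem 4.2.** Let $f:R^n\to R^n$ be a continuous $P_*$-map with an algebraic graph. Then,
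$$\mu(f)=\inf\{\nu(x,x'):(x,x')\text{ is an exceptional pair for }f\}, \tag{9}$$
where $\inf\emptyset=+\infty$. If this value is finite, then both the supremum defining $\mu(f)$ and the infimum in (9) are attained.

**Proof.** Let $z,z'\in\Gamma$ represent an exceptional pair of level $\nu$. By Lemmas 3.3 and 3.2(a), there is a normal $\sigma\ge0$ at $z$ whose support $W$ is contained in $\operatorname{supp}(z'-z)$. For each $\zeta\in\Gamma$, there is therefore a $j\in W$ with $\zeta_{j^*}\le z_{j^*}\le\nu$. Thus, $\mu(f)\le\nu$. If $\mu(f)=+\infty$, no exceptional pair exists and (9) holds.

Suppose that $\mu(f)$ is finite. Translating $\Gamma$ by $-\mu(f)e$ shifts the margin and all levels by the same amount, so we may assume that $\mu(f)=0$. By Theorem 4.1, the CP has a solution, represented by a point $u\in\Gamma$. In particular, the supremum is attained.

The CP is not strictly feasible. By Lemma 4.2, it has solutions represented by points $z^k\in\Gamma$ with $\|z^k\|\to\infty$. Complementarity gives $\pi(z^k-u)\le0$. Lemma 2.2, applied to a subsequence, gives a normal $w\ge0$ at $u$. For $j\in\operatorname{supp}w$, we have $z_j^k\to+\infty$, so $z^k_{j^*}=0$ eventually, and hence $u_{j^*}=0$.

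By Lemma 2.4, there is a $z'\in\Gamma\setminus\{u\}$ with $z'-u$ conforming to $w$. The points $u,z'$ represent an exceptional pair of level zero. □

**Corollary 4.1.** Let $f:R^n\to R^n$ be a continuous $P_*$-map with an algebraic graph, for instance a polynomial $P_*$-map. In each of the following statements, exactly one alternative holds:

(a) The CP is solvable, or $f$ has an exceptional pair of negative level.

(b) The CP is strictly feasible, or $f$ has an exceptional pair of nonpositive level.

**Proof.** By Theorem 4.1, solvability is equivalent to $\mu(f)\ge0$. Strict feasibility is equivalent to $\mu(f)>0$. Both statements now follow from Theorem 4.2. □

**Example 4.1.** The function $f(x)=x/\sqrt{1+x^2}-1$ on $R$ is strictly increasing, analytic, and semialgebraic. It has $\mu(f)=0$, yet its CP is infeasible and it has no exceptional pair. Thus, Theorems 4.1 and 4.2 do not extend to all analytic maps or to all semialgebraic maps.

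A convex polynomial that is bounded below on a polyhedron has a minimizer whose norm is singly exponential in a polynomial of the input size (Ref. 15, Theorem 1.1). Our last result shows that Theorem 4.1 admits no such bound for any $\kappa>0$.

**Theorem 4.3.** Let $n\ge2$ and $0<\kappa\le1$. There is a cubic polynomial $P_*$-map on $R^n$ with constant $\kappa$, whose coefficients are rational with bit length polynomial in $n$ and $\log(2/\kappa)$, such that the CP has a unique solution $x^*$ and $\|x^*\|\ge2^{3^{n-1}}$.

**Proof.** Let $V_{ij}=1/(i+j)$, and let $\circ$ denote the componentwise product. By the Cauchy determinant formula, all square submatrices of $V$ are nonsingular. Hence, any $n$ of the $2n$ coordinates of $(\xi,V\xi)$ determine $\xi$, and any $n$ coordinates of $(\omega,V^{-T}\omega)$ determine $\omega$.

By Cramer's rule, there is a number $B=2^{\operatorname{poly}(n)}$ with the following property. At least $n+1$ coordinates of the first vector have modulus at least $\|\xi\|_\infty/B$, and at least $n+1$ coordinates of the second have modulus at least $\|\omega\|_\infty/B$. These two sets of positions intersect.

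Suppose that $\xi\circ\omega\ge0$, and put $v=(V\xi)\circ(V^{-T}\omega)$. Then, $\sum_iv_i=\xi^T\omega$, so $\|v\|_1$ is at least each $|v_i|$ and each $\xi_i\omega_i$. Therefore,
$$\sum_iv_i\ge0,\qquad\|v\|_1\ge\|\xi\|_\infty\|\omega\|_\infty/B^2. \tag{10}$$

For $0<\delta\le1/(n+1)$, define
$$g_k(t)=t_k+t_k^3-\delta t_{k+1}\quad(k<n),\qquad g_n(t)=\delta(t_1-2),$$
and let $f(x)=V^{-T}g(V^{-1}x)$.

Consider two values of $t=V^{-1}x$. For $k<n$, we have $\Delta g_k=\alpha_k\Delta t_k-\delta\Delta t_{k+1}$ with $\alpha_k\ge1$. Put $\xi_k=\Delta g_k/\alpha_k$ for $k<n$, and $\xi_n=\Delta t_n$. Back substitution gives
$$\|\Delta t-\xi\|_\infty\le2\delta\|\xi\|_\infty,\qquad \Delta t_1=\sum_{k=1}^nc_k\xi_k,\quad 0<c_k\le\delta^{k-1}.$$
Put $\omega_k=\Delta g_k$ for $k<n$, and $\omega_n=\delta c_n\xi_n$. Then, $\xi\circ\omega\ge0$. Since $|\xi_k|\le|\omega_k|$ for $k<n$, we also have
$$\|\Delta g-\omega\|_\infty\le2\delta\|\omega\|_\infty.$$
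Consequently, the vector $p=\Delta x\circ\Delta f=(V\Delta t)\circ(V^{-T}\Delta g)$ satisfies
$$\|p-v\|_1\le\delta B'\|\xi\|_\infty\|\omega\|_\infty$$
for some $B'=2^{\operatorname{poly}(n)}$ independent of $\delta$.

Take $\delta$ to be the largest power of two not exceeding $\min\{1/(n+1),\ \kappa/(4B^2B')\}$. By (10), $\|p-v\|_1\le\kappa\|v\|_1/4$, and hence
$$\sum_ip_i+\kappa\sum_i[p_i]_+\ge\frac\kappa2\|v\|_1-(1+\kappa)\|p-v\|_1\ge0.$$
Thus, $f$ is a $P_*$-map with constant $\kappa$, and its coefficients have the stated size.

The only zero $t^*$ of $g$ is given by $t_1^*=2$ and $t^*_{k+1}=[t^*_k+(t_k^*)^3]/\delta$. The point $x^*=Vt^*>0$ solves the CP, and
$$x_1^*\ge t_n^*/(n+1)\ge2^{3^{n-1}}.$$
If $x$ is any solution, then $(x_i-x_i^*)[f_i(x)-f_i(x^*)]=-x_i^*f_i(x)\le0$ for all $i$. By (2), $f(x)=0$, and so $x=x^*$. □

## 5. Final Remarks

For real analytic $P_*$-maps on $R^n$, Corollary 3.1 and the theorem of Zhao and Li together classify the solution set. It is empty if the CP is infeasible, unbounded if the CP is feasible but not strictly feasible, and nonempty and bounded if the CP is strictly feasible. For polynomial $P_*$-maps, these three cases correspond to a negative, zero, or positive value in (9).

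The proof of Theorem 3.1 uses analyticity only to exclude endpoints of the arcs $F_W(z)$. The theorem therefore holds for every continuous $P_*$-map for which these arcs have no endpoints.

Our results concern existence and certificates. Once $f$ is known to be a polynomial $P_*$-map, an exceptional pair can be checked from two exact function values, but we do not give an efficient method for finding one. Theorem 4.3 shows that, even for cubic maps, writing down a solution in binary may require exponentially many digits.
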